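# A Fixed-Instance Proof of the Greedy Lower Bound for Multi-NUMA VM Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Cheng, Zhu, Gao and Chen studied the scheduling of virtual machines (VMs), in order of arrival, on $m$ physical machines with two NUMA nodes each. They showed that the worst-case excess wait time of any greedy online algorithm, divided by the total time-resource of the requests, is at least $\frac{m-1}{2m-1}(\mu-1)$. Here $\mu$ is the ratio of the longest VM lifetime to the shortest. Their proof adapts the lifetimes to the algorithm and obtains the constant as a limit. We give a proof that compares start times on one list of requests, all arriving at time 0, which is the same for every greedy algorithm. For $m\ge2$ and $\mu>1$, with arbitrarily small VMs allowed as in the original proof, it shows that the worst-case ratio is infinite. The bound is therefore not tight in these cases.

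## I. Introduction

A cloud provider with a fixed set of physical machines (PMs) must queue any VM request for which it has no room. Chan et al. [1] modeled this situation for servers with non-uniform memory access (NUMA) and named the resulting problem DVAMP. Their main theoretical result compares the total wait time $ON$ of a greedy online algorithm with the offline optimum $OPT$. Writing $TR$ for the total time-resource of a request list $V$, it states that

$$
\sup_V \frac{ON-OPT}{TR}\;\ge\;\frac{m-1}{2m-1}\,(\mu-1). \tag{1}
$$

The proof in [1] fills the cluster with tiny VMs and then, depending on the algorithm's placement, declares one VM on each PM to be long-lived. This step relies on the algorithm being unable to tell the VMs apart. The proof then evaluates $ON$, $OPT$ and $TR$ exactly and passes to a limit.

Both the adaptive choice and the exact evaluation can be avoided. If every node is nearly full, a greedy algorithm has to spread long-lived VMs over all PMs, whatever it knows about them. A request for a whole PM then holds up everything behind it. Adding tiny requests there increases $ON-OPT$ while $TR$ stays bounded, so no constant has to be computed.

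**Contributions.**

1) A self-contained proof of (1) for all $m\ge1$ and $\mu\ge1$, with no adaptive adversary and no indistinguishability argument. It consists of checking two columns of one table (Section III-A).

2) A stronger conclusion from the same proof. For $m\ge2$ and $\mu>1$, with no lower limit on VM sizes, the left side of (1) is infinite. This holds even for greedy algorithms that are randomized or know the whole input. In particular, the description of (1) as tight in [1] is incorrect.

## II. Problem Statement and Formulation

This section recalls the model of [1], with the normalization under which (1) is stated there: one resource, and PMs of capacity 1.

### A. System Model

**Definition 1 (VM Requests).** An input is a list $V=(v_1,\dots,v_n)$ with arrival times $at_1\le\dots\le at_n$. Request $v_j$ has a size $r_j\in(0,1]$ and a lifetime $lt_j$. The shortest lifetime is 1 and the longest is $\mu$. The total time-resource is $TR=\sum_j r_j\,lt_j$.

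**Definition 2 (Cluster).** There are $m$ PMs $p_1,\dots,p_m$, each with two NUMA nodes of capacity $1/2$. A threshold $c_{div}\le1$ is fixed. A VM with $r_j\ge c_{div}$ is *divided* and takes $r_j/2$ from each node of one PM. Any other VM takes $r_j$ from a single node.

### B. Offline and Greedy Schedules

**Definition 3 (Schedule).** A schedule gives each $v_j$ a start time $st_j\ge at_j$ and a location, which it occupies during $[st_j,\,st_j+lt_j)$. No node may exceed its capacity, and VMs start in list order:

$$
st_1\le st_2\le\dots\le st_n. \tag{2}
$$

The total wait time is $\sum_j(st_j-at_j)$, and $OPT$ is its infimum over all schedules.

**Definition 4 (Greedy Algorithm).** An algorithm is *greedy* if it starts the first unstarted VM as soon as that VM has arrived and fits somewhere. It may choose among the available locations in any way. Its total wait time is $ON$.

*Remark 1.* The condition $c_{div}\le1$ says that a VM of size 1 can be deployed, which the proof in [1] also requires. The formulation in [1] orders arrivals and starts strictly, while its proof of (1) permits ties. We permit ties too, and treat the strict version in Remark 2.

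## III. Performance of Greedy Algorithms

### A. Proof of the Bound

If $m=1$ or $\mu=1$, the right side of (1) is zero, and (1) follows from $ON\ge OPT$. Assume now that $m\ge2$ and $\mu>1$.

Take an integer $q\ge2m$ and put $\varepsilon=\frac1{2q}\le\frac18$. Let $V_q$ consist of the four groups in Table I, in that order, all arriving at time 0. We verify the last two columns.

**Table I. The list $V_q$ and its start times**

| Group | Number of VMs | Size | Lifetime | Greedy start | Offline start |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | $2m$ | $\frac12-\varepsilon$ | $1$ | $0$ | $0$ |
| 2 | $2m$ | $\varepsilon$ | $\mu$ | $0$ | $1$ |
| 3 | $1$ | $1$ | $1$ | $\ge\mu$ | $1$ |
| 4 | $q$ | $\varepsilon$ | $\mu$ | $\ge\mu$ | $1$ |

**Greedy start times.** Since $\frac12-\varepsilon>\frac13$, the cluster has exactly $2m$ places for group 1: one per node, or two per PM if these VMs are divided. A greedy algorithm fills them all at time 0, leaving $\varepsilon$ free on every node. Group 2 then has exactly $2m$ places in the same pattern, and these are also filled at time 0. Thus no PM is empty before time $\mu$. Group 3 needs an empty PM, and by (2) group 4 cannot start before it.

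**Offline start times.** Start group 1 at time 0, so that the cluster is empty again at time 1. At that time put group 3 on $p_2$. Put groups 2 and 4 on $p_1$, which has room for $2q\ge 2m+q$ VMs of size $\varepsilon$.

**Comparison.** Subtracting the two columns bounds $ON-OPT$. Group 1 contributes at most $m$ to $TR$, groups 2 and 4 together at most $\mu$, and group 3 exactly 1. Hence

$$
ON-OPT\;\ge\;q(\mu-1)-2m,\qquad TR\;\le\;m+\mu+1. \tag{3}
$$

Since $q$ can be as large as we wish, we have proved the following.

**Theorem.** *For all $m\ge1$ and $\mu\ge1$, every greedy algorithm satisfies (1). If $m\ge2$ and $\mu>1$, every greedy schedule of $V_q$ satisfies (3) for each integer $q\ge 2m$, and so*

$$
\sup_V\frac{ON-OPT}{TR}=+\infty. \qquad\blacksquare
$$

### B. Variants of the Model

The following remarks show that the conclusion survives three changes to the setting.

*Remark 2 (Strict ordering).* Suppose that arrival times and start times must increase strictly. In $V_q$, let $v_j$ arrive at time $j\eta$, where $\eta>0$ satisfies $n\eta<1$ and $(q+1)n\eta\le\mu-1$. A greedy algorithm starts groups 1 and 2 on arrival, before any VM ends, so groups 3 and 4 again start no earlier than $\mu$. In the offline schedule, add $j\eta$ to the start time of $v_j$. The result is strictly ordered, and it is feasible because group 1 ends by time $1+2m\eta$. Therefore

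$$
ON-OPT\ge(q+1)(\mu-1-n\eta)-2m\ge q(\mu-1)-2m,
$$

and (3) is unchanged.

*Remark 3 (Equal lifetimes).* For $m\ge2$, the supremum is infinite even when $\mu=1$. Let groups 2–4 arrive at time $1/2$, while group 1 is still active. The greedy column becomes $0,\ \frac12,\ \ge\mu+\frac12,\ \ge\mu+\frac12$. The offline column and $TR$ do not change, so $ON-OPT\ge q(\mu-\frac12)-m$.

*Remark 4 (No ordering).* Constraint (2) belongs to both the offline and the online problem of [1]. Suppose that it is dropped from both, and call an algorithm greedy if it never keeps waiting a VM that fits. Then the supremum is infinite for all $m\ge1$ and $\mu\ge1$. Send $m$ VMs of size 1 and lifetime 1 at time 0. At time $1/2$, send $q$ VMs of size $\frac1{2q}$ and lifetime $\mu$. A greedy algorithm keeps the cluster full until time 1, so $ON\ge q/2$. Postponing one large VM to time $\mu+\frac12$ frees a PM for all the small ones, so $OPT\le\mu+\frac12$. Finally, $TR=m+\mu/2$.

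## IV. Related Work

### A. Dynamic VM Scheduling and Bin Packing

The closest work is [1], which contains the only earlier proof of (1) that we know of. We keep its idea of blocking a whole-PM request with tiny long-lived VMs that an offline schedule gathers in one place. Its instances have the additional property $OPT=0$, which ours lack and (1) does not require.

Forcing a greedy rule to scatter such items is a known technique in dynamic bin packing with the usage-time objective. Li, Tang and Cai [2] proved a lower bound of $\mu+1$ on the competitive ratio of Any Fit algorithms. Murhekar et al. [3] extended it to $(\mu+1)d$ in $d$ dimensions, with inputs that force a small long-lived item into each bin. Groups 1 and 2 adapt this technique to a fixed cluster.

### B. Waiting in First-Come First-Served Queues

The delay that one blocked job imposes on those behind it is familiar as head-of-line blocking, or the convoy effect. Blasgen et al. [4] described convoys in queues for locks. Hong and Wang [5] analyzed first-come first-served waiting times for multiserver jobs in a stochastic model. Groups 3 and 4 use this effect. Our contribution is to combine it with forced scattering in DVAMP. The proof invokes no result from [1]–[5].

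## V. Conclusion

The lower bound of [1] follows from comparing start times on a request list that does not depend on the algorithm. For $m\ge2$, when VMs may be arbitrarily small, no greedy algorithm admits a guarantee of the form $ON-OPT\le f(m,\mu)\,TR$, even with full knowledge of the input. The argument says nothing about algorithms that delay VMs deliberately, and it does not affect the experimental results of [1].
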